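# Implicit Knowledge in the Heifetz–Meier–Schipper Model: A Complete Logic and a Lattice Dichotomy for Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Rendsvig's $L$-transform reads an implicit knowledge relation off the maximal state-space of a Heifetz–Meier–Schipper (HMS) model. Contrary to what they state, this relation need not be symmetric. We characterize the models that the transform produces, axiomatize their logic of implicit knowledge and awareness, and prove it decidable. We then add common implicit knowledge among at least two agents. Over the HMS models on a fixed finite lattice, validity is decidable if the lattice is a chain and $\Pi^1_1$-complete otherwise. Over all HMS models it is also $\Pi^1_1$-complete, so it has no recursive axiomatization and no computable reduction to validity over partitional Kripke lattice models.

## 1 Introduction

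The two principal models of awareness start from different notions of knowledge. Fagin and Halpern [6] start from *implicit* knowledge, given by accessibility relations, and filter it through awareness. Heifetz, Meier and Schipper (HMS) [13] start from *explicit* knowledge, given on a lattice of state-spaces. For the language of explicit knowledge, HMS models have the same logic as partitional Fagin–Halpern models with propositionally determined awareness [11, 14].

Belardinelli and Rendsvig [1] seek to recover an outside perspective from an HMS model. Their *$L$-transform* lets an agent access every fully described state that elaborates a state she considers possible. She then implicitly knows whatever her explicit information entails in the model, in the spirit of Levesque [16]. They propose to interpret a language with implicit knowledge on the resulting *Kripke lattice models*, and in [2] they leave open how HMS models relate to the other classes for that language.

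Both papers state that the $L$-transform yields equivalence relations, which would make the answer ordinary multi-agent S5. That statement is false, and the actual logic is quite different. We prove the following about this notion of implicit knowledge.

1. The $L$-transforms are exactly the preordered Kripke lattice models that are Euclidean up to awareness bisimilarity (Theorem 11). Their logic is S4 with awareness introspection and a restricted form of negative introspection. It is decidable (Theorems 14 and 17).
2. With common implicit knowledge and at least two agents, the shape of the lattice determines decidability. On a fixed finite lattice, validity is decidable if any two awareness levels are comparable, and $\Pi^1_1$-complete otherwise. Over all HMS models it is $\Pi^1_1$-complete (Theorem 21).

The second item is the main result. Two agents and the four-element lattice of the running example of [1] already exclude any recursive axiomatization.

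The closest work is by Belardinelli and Schipper [3]. They equip HMS models with *additional*, partitional correspondences for implicit knowledge, and recover the Fagin–Halpern logic. They also mention the inverse-image definition studied here, noting that one would have to check transitivity and Euclideanness. The speculative knowledge of van Ditmarsch et al. [5] ranges over all awareness-bisimilar models, whereas our operator ranges over the elaborations present in the given model. We use their notion of bisimulation throughout. Kubono and Tojo [15] coarsen accessibility according to awareness in a way that preserves equivalence relations. Finally, hierarchical information is known to restore decidability in strategic reasoning, see e.g. [17]. Our dichotomy is a counterpart for a static logic.

Sections 2 and 3 introduce the models and the language. Section 4 characterizes the $L$-transforms, and Section 5 gives their logic. Section 6 treats common knowledge, and Section 7 concludes.

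The set $Ag$ of agents is finite and non-empty. The set $At$ of atoms is countably infinite unless stated otherwise.

## 2 The HMS Model

We index state-spaces by a complete lattice $\mathbb L$ of *awareness levels*, with top element $\mathbf 1$.

**Definition 1.** An **HMS model on $\mathbb L$** has disjoint, non-empty **state-spaces** $S_\lambda$, $\lambda\in\mathbb L$, and surjective **projections** $S_\lambda\to S_\mu$ for $\mu\le\lambda$, written $\omega\mapsto\omega_\mu$. Projections commute, and are the identity if $\mu=\lambda$. For $D\subseteq S_\lambda$, let $D_\mu$ be its image in $S_\mu$, and let $D^\uparrow$ be the set of states at levels $\ge\lambda$ that project into $D$.

Each agent $a$ has a **possibility correspondence** $\Pi_a$ from states to sets of states. For all $\omega\in S_\lambda$:

- **Conf.** $\Pi_a(\omega)\subseteq S_\mu$ for some $\mu\le\lambda$.
- **Gref.** $\omega\in\Pi_a(\omega)^\uparrow$.
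- **Stat.** If $\omega'\in\Pi_a(\omega)$, then $\Pi_a(\omega')=\Pi_a(\omega)$.
- **PPI.** If $\mu\le\lambda$, then $\Pi_a(\omega)^\uparrow\subseteq\Pi_a(\omega_\mu)^\uparrow$.
- **PPK.** If $\nu\le\mu\le\lambda$ and $\Pi_a(\omega)\subseteq S_\mu$, then $\Pi_a(\omega)_\nu=\Pi_a(\omega_\nu)$.

Each atom $p$ has a level $\beta(p)$ and a truth set in $S_{\beta(p)}$. The model is **atom-indexed** if $\mathbb L=(2^{At},\subseteq)$ and $\beta(p)=\{p\}$ for all $p$.

**Definition 2.** Let $W=S_{\mathbf 1}$. For $w\in W$, let $\alpha_a(w)$ be the level of $\Pi_a(w)$, and put
$$R_a(w)=\{v\in W: v_{\alpha_a(w)}\in\Pi_a(w)\},\qquad \mathcal A_a(w)=\{p:\beta(p)\le\alpha_a(w)\}.$$
Let $V(p)\subseteq W$ be the preimage of the truth set of $p$. The **$L$-transform** of the model is $(W,R,\mathcal A,V)$.

This is the top layer of the transform in [1, Def. 13]. Its choice of $R_a(w)$ is canonical: it is the largest subset of $W$ that projects onto $\Pi_a(w)$.

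**Example 3.** The following is the story of the dog that did not bark, cf. Geanakoplos [8]. Take one atom $p$, a top space $\{w,v\}$ with $p$ true only at $v$, and a bottom space $\{\omega\}$. Let $\Pi_a(v)=\{v\}$ and $\Pi_a(w)=\Pi_a(\omega)=\{\omega\}$. All five properties hold. Yet $R_a(w)=\{w,v\}$ and $R_a(v)=\{v\}$.

**Remark 4.** The example refutes the symmetry claim in Proposition 19 of [1] and [2]. The proof there infers $w_\lambda\in\Pi_a(v)$ from $w_\mu\in\Pi_a(v)_\mu$ for some $\mu\le\lambda$, but projections need not be injective. The example does not contradict their completeness theorem for explicit knowledge.

### 2.1 Presentations

It will be convenient to describe an HMS model entirely on its top space.

**Definition 5.** A **presentation on $\mathbb L$** consists of a non-empty set $W$ with equivalence relations $\equiv_\lambda$, maps $\alpha_a:W\to\mathbb L$ and $N_a:W\to2^W$, levels $\beta(p)$, and $\equiv_{\beta(p)}$-closed sets $V(p)\subseteq W$. The relations get finer as $\lambda$ grows, and $\equiv_{\mathbf 1}$ is the identity. Writing $[D]_\lambda$ for the $\equiv_\lambda$-closure of $D$, we require:

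- **Ref** (Reflexivity). $w\in N_a(w)$.
- **Com** (Compatibility). If $u\equiv_\lambda v$, then $\lambda\wedge\alpha_a(u)=\lambda\wedge\alpha_a(v)$, and for this level $\mu$, $[N_a(u)]_\mu=[N_a(v)]_\mu$.
- **Int** (Introspection). If $v\in N_a(w)$ and $\mu=\alpha_a(w)$, then $\mu\le\alpha_a(v)$ and $[N_a(v)]_\mu=[N_a(w)]_\mu$.

Equality of closures at one level implies equality at all lower levels. We use this tacitly.

**Lemma 6.** *(i) Every HMS model yields a presentation, with $N_a=R_a$ and with $u\equiv_\lambda v$ iff $u_\lambda=v_\lambda$. (ii) Every presentation yields an HMS model with the same $\mathbb L,W,\equiv,\alpha,\beta,V$, in which $R_a(w)=[N_a(w)]_{\alpha_a(w)}$.*

*Proof.* (i) Let $w\in W$ and $\mu=\lambda\wedge\alpha_a(w)$. We first show
$$\Pi_a(w_\lambda)=R_a(w)_\mu.\tag{1}$$
Let $\nu$ be the level of $\Pi_a(w_\lambda)$. Conf gives $\nu\le\lambda$ and PPI gives $\nu\le\alpha_a(w)$, so $\nu\le\mu$. By PPK and surjectivity, $\Pi_a(w_\mu)=\Pi_a(w)_\mu=R_a(w)_\mu$. So PPI, applied to $w_\lambda$, gives $\mu\le\nu$. Now PPK gives $\Pi_a(w_\lambda)=\Pi_a(w_\mu)$, which proves (1).

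Ref follows from Gref, and Com from (1). For Int, let $v\in R_a(w)$ and $\mu=\alpha_a(w)$. By Stat, $\Pi_a(v_\mu)=\Pi_a(w)$. Apply (1) to both sides.

(ii) Let the $S_\lambda$ be disjoint copies of the quotients $W/{\equiv_\lambda}$, with the natural projections. Put $\Pi_a(w_\lambda)=N_a(w)_\mu$, where $\mu=\lambda\wedge\alpha_a(w)$. This is well-defined by Com, and Conf and Gref are immediate. For $v\in N_a(w)$, Int gives $\Pi_a(v_\mu)=N_a(v)_\mu=N_a(w)_\mu$, which is Stat. For $\nu\le\lambda$, the set $\Pi_a(w_\nu)$ is the projection of $\Pi_a(w_\lambda)$ to level $\nu\wedge\mu$. This gives PPI and PPK. The formula for $R_a$ holds by definition. ∎

## 3 Kripke Lattice Models and Their Language

A Kripke lattice model [1] consists of the restrictions of one Kripke model to all sets $X$ of atoms, together with awareness maps $\pi_a$. The three conditions on $\pi_a$ in [1] say precisely that $\pi_a(w_X)=w_{X\cap\mathcal A_a(w)}$ for sets $\mathcal A_a(w)$ that do not shrink along $R_a$. We therefore record only the top layer.

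**Definition 7.** A **Kripke lattice model** is a tuple $(W,R,\mathcal A,V)$, where $(W,R,V)$ is a Kripke model, $\mathcal A_a:W\to2^{At}$, and $wR_av$ implies $\mathcal A_a(w)\subseteq\mathcal A_a(v)$. It is **preordered** if each $R_a$ is a preorder, and **partitional** if each $R_a$ is an equivalence relation.

**Definition 8.** The language $\mathcal L^C$ is given by
$$\varphi::=\top\mid p\mid A_ap\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_a\varphi\mid C\varphi,$$
and $\mathcal L^\Box$ is its $C$-free fragment. Let $\Diamond_a=\neg\Box_a\neg$ and $\hat C=\neg C\neg$. Put
$$A_aX=\bigwedge_{p\in X}A_ap,\qquad A_a\varphi=A_aAt(\varphi),\qquad K_a\varphi=A_a\varphi\wedge\Box_a\varphi,$$
where $At(\varphi)$ is the set of atoms in $\varphi$. A formula is **explicit** if it is built from $\top$, $p$ and $A_ap$ by $\neg$, $\wedge$ and the $K_a$.

At a world $w$, $A_ap$ is true iff $p\in\mathcal A_a(w)$, and $\Box_a\varphi$ is true iff $\varphi$ is true throughout $R_a(w)$. The formula $C\varphi$ is true iff $\varphi$ is true at every world reachable from $w$ in zero or more steps of $\bigcup_aR_a$. The other clauses are classical.

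Thus $\Box_a$ is implicit knowledge, $K_a$ is explicit knowledge, and $C$ is common implicit knowledge. Truth in an HMS model means truth in its $L$-transform.

For a relation $Z$ and sets $D,D'$, write $D\mathrel ZD'$ if every member of $D$ is related to some member of $D'$, and conversely.

**Definition 9** ([5]). A family of relations $(Z_X)_{X\subseteq At}$ between worlds is an **awareness bisimulation** if $uZ_Xv$ implies, for all agents $a$, that

- $u$ and $v$ agree on $p$ and on $A_ap$ for all $p\in X$, and
- $R_a(u)\mathrel{Z_{X\cap\mathcal A_a(u)}}R_a(v)$.

Write $u\sim_Xv$ if $uZ_Xv$ for some such family.

The $\sim_X$ are equivalence relations and get finer as $X$ grows. They form an awareness bisimulation, and $\sim_X$ preserves explicit formulas over $X$ [5, Prop. 12].

## 4 From HMS Models to Kripke Lattices and Back

**Definition 10.** A Kripke lattice model is **weakly Euclidean** if it is preordered and satisfies

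- **WE.** If $wR_av$, then $R_a(w)\sim_{\mathcal A_a(w)}R_a(v)$.

Intuitively, the agent may know more at $v$ than at $w$, but the difference cannot be stated in the vocabulary she has at $w$. In place of symmetry, $v$ accesses a *copy* of $w$, that is, a world $w'\sim_{\mathcal A_a(w)}w$.

**Theorem 11.** *A Kripke lattice model is the $L$-transform of an HMS model iff it is weakly Euclidean.*

*Proof.* Take an HMS model, presented as in Lemma 6(i). By Ref and Int, and since $R_a(w)$ is $\equiv_{\alpha_a(w)}$-closed, its transform is a preordered Kripke lattice model. Let $Z_X$ be $\equiv_{\beta(X)}$, where $\beta(X)=\bigvee_{p\in X}\beta(p)$. Since $\beta(X\cap\mathcal A_a(u))\le\beta(X)\wedge\alpha_a(u)$, Com makes $Z$ an awareness bisimulation. Int then gives WE.

Conversely, let $(W,R,\mathcal A,V)$ be weakly Euclidean. Let $\mathbb L$ be the powerset of the disjoint union of $At$ and $Ag\times W$. Put $\beta(p)=\{p\}$, $N_a=R_a$, and
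$$\alpha_a(w)=\mathcal A_a(w)\cup\{(a,x):x\notin R_a(w)\},\qquad G_\lambda=\{u:\text{no }(a,x)\in\lambda\text{ has }uR_ax\}.$$
Let $u\equiv_\lambda v$ iff either $u=v$, or $u,v\in G_\lambda$ and $u\sim_{\lambda\cap At}v$. These equivalence relations get finer as $\lambda$ grows, and $G_{\mathbf 1}=\emptyset$. As $R_a$ is a preorder, $G_{\alpha_a(w)}=R_a(w)$. Hence $R_a(w)$ is $\equiv_{\alpha_a(w)}$-closed, and $R_a(w)\subseteq G_\mu$ for all $\mu\subseteq\alpha_a(w)$.

*Com:* Let $u\equiv_\lambda v$ with $u\neq v$. Every pair $(a,x)\in\lambda$ lies in both $\alpha_a(u)$ and $\alpha_a(v)$. Also $\lambda\cap\mathcal A_a(u)=\lambda\cap\mathcal A_a(v)$. So $\lambda\cap\alpha_a(u)=\lambda\cap\alpha_a(v)=:\mu$. Both $R_a(u)$ and $R_a(v)$ lie in $G_\mu$, where $\equiv_\mu$ coincides with $\sim_{\mu\cap At}$. Their closures therefore agree.

*Int:* If $wR_av$, then $\mu:=\alpha_a(w)\subseteq\alpha_a(v)$. Both $R_a(w)$ and $R_a(v)$ lie in $G_\mu$, so WE gives equal closures.

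Lemma 6(ii) now provides the HMS model. ∎

**Lemma 12.** *If $\varphi\in\mathcal L^C$ is satisfiable in an HMS model, then it is satisfiable in a countable weakly Euclidean model and in an atom-indexed HMS model.*

*Proof.* Restrict the valuation and the awareness sets of the $L$-transform to $P=At(\varphi)$. Add the relations $\sim_X$, $X\subseteq P$, and the truth sets of the subformulas of $\varphi$. This is a first-order structure in a finite signature. Take a countable elementary substructure containing a $\varphi$-world. The preorder and bisimulation conditions, WE, and the truth clauses other than that for $C$ are first-order. So is the existence of a path of any fixed length to a world falsifying a given subformula. Hence the substructure is weakly Euclidean and satisfies $\varphi$.

Now identify the countable set $Ag\times W$ with a subset of $At\setminus P$. Repeat the construction of Theorem 11 on $2^{At}$, with $\lambda\cap P$ in place of $\lambda\cap At$ and with atoms outside $P$ false everywhere. ∎

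## 5 The Logic of Implicit Knowledge in HMS Models

### 5.1 Completeness

**Definition 13.** The logic $\Lambda$ is the subset of $\mathcal L^\Box$ generated by Table 1.

| Axiom or rule | Name |
|---|---|
| All instances of propositional tautologies | |
| $\Box_a(\varphi\to\psi)\to(\Box_a\varphi\to\Box_a\psi)$ | K |
| $\Box_a\varphi\to\varphi$ | T |
| $\Box_a\varphi\to\Box_a\Box_a\varphi$ | 4 |
| $A_ap\to\Box_aA_ap$ | Awareness Introspection |
| $A_a\chi\wedge\Diamond_a\chi\to\Box_a\Diamond_a\chi$, for explicit $\chi$ | 5A |
| From $\varphi$ and $\varphi\to\psi$, infer $\psi$ | Modus Ponens |
| From $\varphi$, infer $\Box_a\varphi$ | Necessitation |

*Table 1. The logic $\Lambda$. Axiom 5A adapts the weak negative introspection of [13].*

**Theorem 14.** *$\Lambda$ is sound and strongly complete for the class of all HMS models.*

*Proof.* By Theorem 11 we may use weakly Euclidean models. Axiom 5A is valid by WE, since $\sim_X$ preserves explicit formulas over $X$. The rest of soundness is standard.

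The canonical model has the maximal consistent sets as worlds, with the usual $R_a$ and $V$, and with $\mathcal A_a(\Gamma)=\{p:A_ap\in\Gamma\}$. It is a preordered Kripke lattice model and satisfies the truth lemma. It remains to show WE.

Let $\Gamma Z_X\Delta$ iff $\Gamma$ and $\Delta$ contain the same explicit formulas over $X$. These formulas are closed under Boolean operations, so the usual existence argument gives:

> If $\Gamma$ and $\Delta$ contain the same formulas $\Diamond_a\chi$ with $\chi$ explicit over $Y$, then $R_a(\Gamma)\mathrel{Z_Y}R_a(\Delta)$.

The hypothesis holds if $\Gamma Z_X\Delta$ and $Y=X\cap\mathcal A_a(\Gamma)$, because in both sets $\Diamond_a\chi$ is then equivalent to the explicit formula $\neg K_a\neg\chi$. So $Z$ is an awareness bisimulation. By 4 and 5A, the hypothesis also holds if $\Gamma R_a\Delta$ and $Y=\mathcal A_a(\Gamma)$. This gives WE. ∎

### 5.2 Decidability

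Axiom 5A has instances of every modal depth. We show that finitely many suffice for a given formula, by amalgamating along bounded bisimulations as in Visser [19].

Fix a finite set $P$ of atoms and a number $d$. Models in this subsection are over $P$. Let $u\approx^0_Xv$ iff $u$ and $v$ agree on all $p$ and $A_cp$ with $p\in X$. Let $u\approx_X^{j+1}v$ iff $u\approx^0_Xv$ and $R_c(u)\approx^j_{X\cap\mathcal A_c(u)}R_c(v)$ for all agents $c$. These equivalence relations get finer as $j$ and $X$ grow, and they contain $\sim_X$.

One can compute finite sets $\Delta^j_X$ of explicit formulas over $X$ that include a definition of every $\approx^j_X$-class. For $j+1$, conjoin a definition of an $\approx^0_X$-class with formulas $K_c\bigvee\Gamma_c\wedge\bigwedge_{\delta\in\Gamma_c}\neg K_c\neg\delta$. Here $\Gamma_c\subseteq\Delta^j_Y$, and $Y\subseteq X$ is the awareness of $c$ in that class.

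Call a preordered model **$d$-Euclidean** if it satisfies WE with $\approx^d$ in place of $\sim$. Fix such a model $\mathsf K$, and let $\mathsf U$ be the canonical model of $\Lambda$ over $P$. For $m$ in $\mathsf K$, $e$ in $\mathsf U$ and $0\le j\le d$, call $(m,e,j,a)$ a **match** if
$$m\approx^j_Pe\quad\text{and}\quad R_a(m)\approx^j_{\mathcal A_a(m)}R_a(e).$$

**Lemma 15.** *Let $j\le d$ and $X\subseteq\mathcal A_a(m)$. If $m\approx^j_Xe$ and $R_a(m)\approx^j_XR_a(e)$, then there is a match $(m,e',j,a)$ with $e'\sim_Xe$.*

*Proof.* We grow a tree. Every node $x$ carries a world $e_x$ of $\mathsf U$ and a set $X_x\subseteq P$. A *guided* node also carries a world $m_x$ of $\mathsf K$, a set $Y_x\subseteq P$ and a number $j_x\ge0$, with $m_x\approx^{j_x}_{X_x}e_x$. The root is guided, with label $(e,X,m,P,j)$.

A node $x$ receives $c$-children for each agent $c$, unless it is itself a $c$-child. Put $X'=X_x\cap\mathcal A_c(e_x)$. If $x$ is guided, put $Y'=Y_x\cap\mathcal A_c(m_x)$ and $j'=j_x-1$, except that $j'=j$ when $x$ is the root and $c=a$.

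- If $x$ is guided and $j'\ge0$, it has a guided $c$-child $(e'',X',m'',Y',j')$ for all $e''\in R_c(e_x)$ and $m''\in R_c(m_x)$ with $m''\approx^{j'}_{X'}e''$. By the hypotheses and the condition on labels, every such $e''$ and every such $m''$ occurs.
- Otherwise, it has an unguided $c$-child $(e'',X')$ for each $e''\in R_c(e_x)$.

Let $x$ and its $c$-children form one equivalence class of $R_c$. The valuation at $x$, and the awareness of $c$ on this class, are copied from $m_x$ if $x$ is guided, and from $e_x$ otherwise. The resulting model is partitional, hence weakly Euclidean.

*First, $y\sim_Qe_y$ for all nodes $y$ and $Q\subseteq X_y$.* Relate $y$ at $Q\subseteq X_y$ to all worlds $\sim_Q$-equivalent to $e_y$. The valuations agree on $Q$. Suppose the $c$-class of $y$ was created at $x$, so that $x$ is $y$ or its parent. In both cases,
$$Q':=Q\cap\mathcal A_c(y)=Q\cap\mathcal A_c(e_y)\subseteq X'.$$
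The map $z\mapsto e_z$ sends the class onto $R_c(e_x)$, and $Q'\subseteq X_z$ for each member $z$. Moreover $R_c(e_x)\sim_{Q'}R_c(e_y)$ by WE. So we have an awareness bisimulation.

*Second, $y\approx^i_Qm_y$ for all guided $y$, $i\le j_y$ and $Q\subseteq Y_y$.* With $x$ as before,
$$Q':=Q\cap\mathcal A_c(y)=Q\cap\mathcal A_c(m_y)\subseteq Y',$$
which settles $i=0$. If $0<i\le j_y$, then every member $z$ of the class is guided, with $j_z\ge i-1$ and $Q'\subseteq Y_z$. The map $z\mapsto m_z$ sends the class onto $R_c(m_x)$. By induction and $d$-Euclideanness,
$$R_c(y)\approx^{i-1}_{Q'}R_c(m_x)\approx^{i-1}_{Q'}R_c(m_y).$$

Let $e'$ be the set of $\mathcal L^\Box$-formulas true at the root. It is a world of $\mathsf U$ and is $\approx^{j+1}_P$-equivalent to the root. The second claim, applied to the root and its $a$-children, shows that $(m,e',j,a)$ is a match. By the first claim, $e'$ and $e$ contain the same explicit formulas over $X$. So $e'\sim_Xe$, by the proof of Theorem 14. ∎

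**Proposition 16.** *If $\varphi\in\mathcal L^\Box$ has modal depth at most $d$ and is satisfied in $\mathsf K$, then it is satisfied in a weakly Euclidean model.*

*Proof.* On $\mathsf U$, define the preorder $e\le_ce'$ by $\mathcal A_c(e)\subseteq\mathcal A_c(e')$ and $R_c(e)\sim_{\mathcal A_c(e)}R_c(e')$. It contains $R_c$.

Extend $\mathsf U$ by adding all matches as new worlds. Put $\epsilon(x)=e$ for a match $x=(m,e,j,a)$, and $\epsilon(e)=e$ on $\mathsf U$. A match $x$ takes its valuation and awareness from $\epsilon(x)$. Let $j'=j$ if $c=a$, and $j'=j-1$ otherwise. Put
$$R_c(x)=\begin{cases}\{x\}\cup\{\text{matches }(m',e',j',c): mR_cm',\ e\le_ce'\}&\text{if }j'\ge0,\\ \{x\}\cup R_c(e)&\text{otherwise.}\end{cases}$$
This is a preordered Kripke lattice model, and $xR_cy$ implies $\epsilon(x)\le_c\epsilon(y)$.

Suppose $j'\ge0$ and let $X=\mathcal A_c(x)$. As $x$ is a match, $R_c(m)\approx^{j'}_XR_c(e)$. Take any $m'\in R_c(m)$ and $e''\in R_c(e)$ with $m'\approx^{j'}_Xe''$. Then
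$$R_c(m')\approx^{j'}_XR_c(m)\approx^{j'}_XR_c(e)\sim_XR_c(e'').$$
Lemma 15 gives a match $(m',e',j',c)$ with $e'\sim_Xe''$. Then $e\le_ce'$, so this match lies in $R_c(x)$.

It follows that the first components of the members of $R_c(x)$ are exactly the members of $R_c(m)$ when $j'\ge0$. By induction on formulas, a match $(m,e,j,a)$ thus agrees with $m$ on formulas of depth at most $j$. Every $m$ occurs in a match with $j=d$, by Lemma 15 with $X=\emptyset$. So $\varphi$ is satisfied.

It also follows that, for every world $x$,
$$\epsilon[R_c(x)]\sim_{\mathcal A_c(x)}R_c(\epsilon(x)).\tag{2}$$
This is trivial unless $x$ is a match with $j'\ge0$. In that case we have just found a counterpart for each $e''\in R_c(e)$. Conversely, if $e\le_ce'$, then $e'\in R_c(e')$ has a counterpart in $R_c(e)$.

By (2), the relations $\{(x,y):\epsilon(x)\sim_Q\epsilon(y)\}$ form an awareness bisimulation. If $xR_cy$, then (2) and $\epsilon(x)\le_c\epsilon(y)$ give $\epsilon[R_c(x)]\sim_{\mathcal A_c(x)}\epsilon[R_c(y)]$. Hence WE holds. ∎

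**Theorem 17.** *$\Lambda$ is decidable.*

*Proof.* Given $\varphi$, let $P=At(\varphi)$ and let $d$ be its modal depth. Let $\eta$ be the conjunction of
$$A_cp\to\Box_cA_cp\quad\text{and}\quad A_cX\wedge\Diamond_c\delta\to\Box_c\Diamond_c\delta$$
over $c\in Ag$, $p\in P$, $X\subseteq P$ and $\delta\in\Delta^d_X$. Then $\eta$ is valid on weakly Euclidean models. Conversely, treat the $A_cp$ as atoms. A preordered Kripke model in which $\eta$ holds everywhere is then a $d$-Euclidean model.

By Proposition 16 and Theorem 11, $\varphi$ is satisfiable in an HMS model iff $\varphi\wedge C\eta$ is satisfiable in multi-agent S4 with common knowledge. The latter problem is decidable [10]. ∎

## 6 Common Knowledge and the Shape of the Lattice

### 6.1 Finite Chains

On a chain, the relations $\equiv_\lambda$ are nested. This permits a filtration through nested sets of types. Related devices appear in [7, 18].

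**Proposition 18.** *Let $\mathbb L$ be a finite chain. If $\varphi\in\mathcal L^C$ is satisfiable in an HMS model on $\mathbb L$, then it is satisfiable in one whose size is bounded by a computable function of $\varphi$ and $|\mathbb L|$.*

*Proof.* Let $\mathbb L=\{0<\dots<k\}$ and take a model of $\varphi$. Let $\Phi$ consist of the subformulas and atoms of $\varphi$. For $i\le\alpha_a(w)$, put $E_{a,i}(w)=[R_a(w)]_i$. If $v\in E_{a,i}(w)$, then Int and Com give $i\le\alpha_a(v)$ and $E_{a,i}(v)=E_{a,i}(w)$. So $E_{a,i}$ is an equivalence relation on $\{w:i\le\alpha_a(w)\}$.

Let $\tau_k(w)$ record:

- the members of $\Phi$ true at $w$;
- the levels $\alpha_a(w)$;
- for all $a$ and $i\le\alpha_a(w)$, the members of $\Phi$ true throughout $E_{a,i}(w)$.

For $i<k$, let $\tau_i(w)=\{\tau_{i+1}(v):v\equiv_iw\}$. Put $\bar w=(\tau_0(w),\dots,\tau_k(w))$ and $W'=\{\bar w:w\in W\}$. The size of $W'$ is computably bounded. Let $\equiv'_i$ be agreement on coordinates $0,\dots,i$. Then
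$$\bar u\equiv'_i\bar v\quad\text{iff}\quad\bar v=\bar x\text{ for some }x\equiv_iu.\tag{3}$$
Right to left holds because the $\equiv_i$ are nested. For left to right, use downward induction on $i$, the case $i=k$ being trivial. If $i<k$, then $\tau_{i+1}(v)\in\tau_i(v)=\tau_i(u)$. So some $u'\equiv_iu$ has $\bar{u'}\equiv'_{i+1}\bar v$, and the induction hypothesis applies.

Let $E'_{a,i}$ be the transitive closure of $\{(\bar u,\bar v):uE_{a,i}v\}$. It is an equivalence relation on $\{\bar w:i\le\alpha_a(w)\}$, and by (3) its classes are $\equiv'_i$-closed. We claim that
$$[E'_{a,i}(\bar w)]_j=E'_{a,j}(\bar w)\quad\text{for }j\le i\le\alpha_a(w).\tag{4}$$
The inclusion $\subseteq$ holds because $E_{a,i}\subseteq E_{a,j}$. For the converse, it suffices to show that if $\bar x$ is in the left side and $xE_{a,j}y$, then so is $\bar y$. By (3), some $u\equiv_jx$ has $\bar u\in E'_{a,i}(\bar w)$. Then $i\le\alpha_a(u)$ and
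$$y\in E_{a,j}(x)=E_{a,j}(u)=[E_{a,i}(u)]_j.$$
So $y\equiv_jv$ for some $v\in E_{a,i}(u)$, and $\bar y\equiv'_j\bar v\in E'_{a,i}(\bar w)$, as required.

Put $\alpha'_a(\bar w)=\alpha_a(w)$ and $N'_a(\bar w)=E'_{a,\alpha_a(w)}(\bar w)$. Keep $\beta$, evaluate the atoms of $\varphi$ at $\bar w$ as at $w$, and make all other atoms false. By (3), the valuation respects $\beta$. Ref is clear, and Int follows from (4). For Com, (3) lets us assume $u\equiv_iv$. Then $j=\min(i,\alpha_a(u))=\min(i,\alpha_a(v))$ and $uE_{a,j}v$, so by (4) both closures equal $E'_{a,j}(\bar u)$. We obtain an HMS model on $\mathbb L$ with $R'_a=N'_a$.

Clearly $wR_av$ implies $\bar wR'_a\bar v$. Moreover, the members of $\Phi$ recorded for $(a,i)$ are constant on $E'_{a,i}$-classes. So if $\psi\in\Phi$ holds throughout $R_a(w)$ and $\bar wR'_a\bar v$, then $\psi$ holds at $v$. By induction, $w$ and $\bar w$ therefore agree on $\Phi$. In the case of $C\psi$, apply the last observation to $C\psi$ itself at each step of a path. ∎

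### 6.2 From Models to Tilings

From now on there are two distinct agents $a$ and $b$, and possibly others.

A **tile system** is a finite set $\Theta$ with relations $\mathsf H,\mathsf V\subseteq\Theta^2$. A **tiling** is a map $\mathsf t:\mathbb N^2\to\Theta$ with $\mathsf t(n,j)\,\mathsf H\,\mathsf t(n+1,j)$ and $\mathsf t(n,j)\,\mathsf V\,\mathsf t(n,j+1)$ for all $n,j$. It is **recurrent** for $t_*\in\Theta$ if $\mathsf t(n,0)=t_*$ for infinitely many $n$. We use three results:

- The existence of a tiling is undecidable [4].
- No decidable set contains all systems with a doubly periodic tiling while excluding all systems without a tiling [9].
- The existence of a recurrent tiling is $\Sigma^1_1$-complete [12].

The idea is to store two consecutive rows on two *tracks* along a path. An agent aware of the upper track forces, by WE, a copy of the whole path with that track intact. The other track of the copy then holds the next row.

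We use the atoms $Y=\{s,o,r\}$, tile atoms $t^0,t^1$ for $t\in\Theta$, and atoms $f_0,f_1,h,\ell$. Let $Y_i=Y\cup\{t^i:t\in\Theta\}$. Put $o_0=\neg o$, $o_1=o$, $c_0=a$ and $c_1=b$. Abbreviate $\Box\psi=\bigwedge_c\Box_c\psi$ and $AX=\bigwedge_cA_cX$. The atom $s$ marks positions, $o$ gives their parity, and $f_i$ says that track $i$ holds the lower row.

Let $\gamma=\bigwedge_{i\in\{0,1\}}(s\wedge f_i\to\gamma_i)$, where $\gamma_i$ is the conjunction of the following, over $e,k\in\{0,1\}$ and $t\in\Theta$:

- **G1.** $AY_{1-i}\wedge\Box f_i$.
- **G2.** Exactly one tile atom of each track is true, and $\bigvee_{u\mathsf Vv}(u^i\wedge v^{1-i})$.
- **G3.** $o_e\wedge t^k\to\Box(s\wedge o_e\to t^k)$.
- **G4.** $o_e\wedge t^k\to\Box_{c_e}(s\wedge o_{1-e}\to\bigvee_{t\mathsf Hu}u^k)$.
- **G5.** $o_e\to\Diamond_{c_e}(s\wedge o_{1-e})$.
- **G6.** $\Diamond_a(A_bY_{1-i}\wedge\Diamond_b\Box_b\Box_af_{1-i})$.

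For recurrence, $\ell$ marks a separate path on which $r$ recurs, and $h$ marks the first row. Let $\rho$ be the conjunction of:

- **R1.** $s\wedge h\to\Box h\wedge(r\to t_*^0)$.
- **R2.** $\neg\ell\to\Box\neg\ell$.
- **R3.** $\ell\to s\wedge AY\wedge\hat C(\ell\wedge r)\wedge\hat C(\ell\wedge o_0)\wedge\hat C(\ell\wedge o_1)$.
- **R4.** $\ell\wedge o_e\to\Box_c(\ell\to o_e)$, for $e\in\{0,1\}$ and $c\ne c_e$.

Finally, put
$$\theta=s\wedge f_0\wedge C\gamma,\qquad\theta^\infty=\ell\wedge\Diamond_a\Box_a(f_0\wedge h)\wedge C(\gamma\wedge\rho).$$

**Proposition 19.** *If $\theta$ is satisfiable in an HMS model, then there is a tiling. If $\theta^\infty$ is, then there is a recurrent tiling.*

*Proof.* Work in the $L$-transform, which is weakly Euclidean. A *ray* is an infinite path of $s$-worlds, with an agent specified for each step, such that the parity changes infinitely often and each change from $o_e$ to $o_{1-e}$ is a step of $c_e$. A ray divides into finite blocks of constant parity.

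Rays can be copied. Suppose all agents are aware of $X\supseteq Y$ along a ray $(w_n)$, and $w_0\sim_Xw'_0$. Applying the bisimulation condition step by step gives a path $(w'_n)$ with the same agents and with $w_n\sim_Xw'_n$. It is a ray with the same blocks.

An *$i$-ray* is a ray whose first world satisfies $f_i\wedge C\gamma$. By G1, all its worlds satisfy $\gamma_i$. By G2 and G3, each block carries one tile on each track. By G4, each track spells a horizontally correct row. By G2, the row on track $1-i$ fits above the row on track $i$.

Take an $i$-ray starting at $u$, and let $X=Y_{1-i}$. By G6, there are worlds $uR_ayR_bv$ with $X\subseteq\mathcal A_b(y)$ and with $\Box_b\Box_af_{1-i}$ true at $v$. Also $X\subseteq\mathcal A_a(u)\subseteq\mathcal A_a(y)$. Reflexivity and two applications of WE give
$$\tilde u\in R_a(y)\text{ with }\tilde u\sim_Xu,\qquad y'\in R_b(v)\text{ with }y'\sim_Xy.$$
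Since $y'\sim_Xy$ and $X\subseteq\mathcal A_a(y)$, some $u'\in R_a(y')$ has $u'\sim_X\tilde u\sim_Xu$. This world satisfies $f_{1-i}\wedge C\gamma$. Copying the ray to $u'$ gives a $(1-i)$-ray whose lower row is the upper row of the original. By iteration, the lower row of any $0$-ray is the first row of a tiling.

If $\theta$ holds at $w$, then G1 and G5 give a $0$-ray from $w$, and so a tiling.

Suppose $\theta^\infty$ holds at $w$. By R3, some infinite path from $w$ visits each of $\ell\wedge r$, $\ell\wedge o_0$ and $\ell\wedge o_1$ infinitely often. By R2, all its worlds satisfy $\ell$. By R3 and R4, it is a ray along which everyone is aware of $Y$. Choose $v\in R_a(w)$ satisfying $\Box_a(f_0\wedge h)$. By WE, some $w'\in R_a(v)$ has $w'\sim_Yw$. Copying the ray to $w'$ gives a $0$-ray on which $r$ recurs. By R1, $h$ holds throughout it, and $t_*$ recurs in its lower row. ∎

### 6.3 From Tilings to Models

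**Proposition 20.** *Let $\mathbb L$ be a complete lattice that is not a chain.*

1. *If there is a tiling, then $\theta$ is satisfiable in an HMS model on $\mathbb L$.*
2. *If there is a recurrent tiling, then so is $\theta^\infty$.*
3. *If there is a doubly periodic tiling, then $\theta$ is satisfiable in such a model with a finite top space.*

*Proof.* Choose incomparable levels $\xi_0,\xi_1$, and put $\xi=\xi_0\wedge\xi_1$. Track numbers and the subscripts in $\xi_j,c_j,f_j,*_j$ are read modulo 2. Given a tiling $\mathsf t$, we define a presentation.

*Worlds.* Let $B$ consist of *sites* $x_n$ and *gates* $y_{n,g}$, for $n\in\mathbb N$ and $g\in\{0,1,2,3\}$. Each agent $c$ has a partition of $B$, with $B_c(x)$ the cell of $x$. The cells of $a$ are
$$\{x_{2n},x_{2n+1},y_{n,0},\dots,y_{n,3}\}.$$
The non-singleton cells of $b$ are $\{x_{2n+1},x_{2n+2}\}$. Other agents have singleton cells.

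The worlds are the pairs $(x,j)$, with *column* $x\in B$ and *layer* $j\in\mathbb N\cup\{*_0,*_1\}$, and one further world $z_n$ in each column $x_n$. Write $\hat z_n=(x_n,*_n)$. Put
$$N_c(x,j)=B_c(x)\times\{j\},\qquad N_c(z_n)=N_c(\hat z_n)\cup\{z_n\}.$$

*Projections.* If $\lambda\le\xi$, the classes of $\equiv_\lambda$ are the columns. If $\lambda\le\xi_i$ for exactly one $i$, the non-singleton classes are

- $\{(x,j-1),(x,j)\}$ for $j\ge1$ with $j\equiv i\pmod2$, and
- $\{z_n,\hat z_n\}$, in case $i=0$.

For all other $\lambda$, $\equiv_\lambda$ is the identity. These relations get finer as $\lambda$ grows.

*Awareness.* All awareness levels are $\mathbf 1$, with three exceptions. First, $\alpha_{c_e}(x,*_e)=\xi_1$ for $e\in\{0,1\}$. Second, $\alpha_c(z_n)=\xi_0\wedge\alpha_c(\hat z_n)$. Third, for $j\in\mathbb N$:

| $j-g \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\alpha_b(y_{n,g},j)$ | $\mathbf 1$ | $\xi_{g+1}$ | $\xi$ | $\xi_g$ |

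*Valuation.* Atoms are true only where specified.

- The atoms $s,o,r$ have level $\xi$. In column $x_n$, $s$ is true, $o$ is true iff $n$ is odd, and $r$ is true iff $\mathsf t(n,0)=t_*$.
- The atoms of track $i$ have level $\xi_i$. At $(x_n,j)$ with $j\in\mathbb N$, track $j$ carries $\mathsf t(n,j)$ and track $j+1$ carries $\mathsf t(n,j+1)$.
- The remaining atoms have level $\mathbf 1$. The atom $f_j$ is true in layer $j\in\mathbb N$, $h$ in layer $0$, and $\ell$ at the $z_n$.

Layers $j-1$ and $j$ agree on track $j$, so the valuation respects the levels.

*This is a presentation.* Ref is clear. Int holds at $(x,j)$ because $N_c$ and $\alpha_c$ are constant on $N_c(x,j)$. It holds at $z_n$ because $\alpha_c(z_n)=\xi_0\wedge\alpha_c(\hat z_n)$, and $N_c(z_n)$ and $N_c(\hat z_n)$ have the same $\equiv_{\xi_0}$-closure. The same two facts give Com for the pairs $\{z_n,\hat z_n\}$.

For $\lambda\le\xi$, Com holds because all awareness levels are at least $\xi$, and the closure of $N_c(w)$ depends only on the column of $w$.

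It remains to consider $u=(x,j-1)$, $v=(x,j)$ and $\lambda\le\xi_j$. The sets $N_c(u)$ and $N_c(v)$ have the same $\equiv_{\xi_j}$-closure, so we only need $\xi_j\wedge\alpha_c(u)=\xi_j\wedge\alpha_c(v)$. This is trivial unless $x=y_{n,g}$ and $c=b$. In that case, for $j-g\equiv0,1,2,3\pmod4$, both sides equal $\xi_g,\xi_{g+1},\xi,\xi$, respectively.

Take the HMS model of Lemma 6(ii), in which $R_c(w)=[N_c(w)]_{\alpha_c(w)}$.

*(1)* The formula $s\wedge f_i$ holds only at worlds $(x_n,j)$ with $j\in\mathbb N$ and $j\equiv i\pmod2$. There all awareness levels are $\mathbf 1$ and $R_c=N_c$, so G1–G5 are immediate. For G6, take the gate $y\in B_a(x_n)$ with $g\equiv j+1\pmod4$. At $(y,j)$, agent $b$ has level $\xi_{1-i}$. So she is aware of $Y_{1-i}$ and accesses $(y,j+1)$. At $(y,j+1)$ both agents have level $\mathbf 1$, so $\Box_b\Box_af_{1-i}$ holds there. Hence $\gamma$ holds everywhere, and $\theta$ holds at $(x_0,0)$.

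*(2)* Let $\mathsf t$ be recurrent. R1 is immediate. For R2, a world $(x,j)$ can access some $z_m$ only through an agent whose level there is at most $\xi_0$. This happens only for $b$ at a gate, where she accesses only that gate's column.

For R3, all awareness levels are at least $\xi$, so $AY$ holds. As $\alpha_{c_n}(z_n)=\xi$, agent $c_n$ accesses the entire columns $x_n$ and $x_{n+1}$ from $z_n$. So every $z_m$ with $m\ge n$ is reachable, and R3 follows from recurrence.

For R4, let $c\ne c_n$, so that $\alpha_c(z_n)=\xi_0$. If $z_m\in R_c(z_n)$, then $\hat z_m$ lies in layer $*_n$, so $m$ and $n$ have the same parity.

Finally, $z_0R_a(x_0,0)$, where $\Box_a(f_0\wedge h)$ holds. So $\theta^\infty$ holds at $z_0$.

*(3)* Let $4k$ be a period of $\mathsf t$ in both directions. Omit the layers $*_0,*_1$ and the $z_n$. Read the indices of sites and layers modulo $4k$, and the first index of gates modulo $2k$. The verification of the presentation and of (1) is unchanged. ∎

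### 6.4 The Dichotomy

**Theorem 21.** *Suppose there are at least two agents.*

1. *Let $\mathbb L$ be a finite lattice. Validity of $\mathcal L^C$-formulas over the HMS models on $\mathbb L$ is decidable if $\mathbb L$ is a chain, and $\Pi^1_1$-complete otherwise.*
2. *Validity of $\mathcal L^C$-formulas over all HMS models, or over all atom-indexed HMS models, is $\Pi^1_1$-complete.*
3. *The $\mathcal L^C$-formulas valid over all finite HMS models are not recursively enumerable. The same holds for the finite HMS models on any fixed finite lattice that is not a chain.*

*Proof.* For a finite chain, Proposition 18 reduces satisfiability to a finite search through presentations.

For the other classes in (1) and (2), Propositions 19 and 20(2), with Lemma 12 in the atom-indexed case, show that $\theta^\infty$ is satisfiable iff there is a recurrent tiling. So satisfiability is $\Sigma^1_1$-hard.

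For the upper bound in (2), Lemma 12 and Theorem 11 reduce satisfiability to the existence of a countable model, an awareness bisimulation witnessing WE, and truth sets for the subformulas. The conditions on these objects are arithmetical, so the statement is $\Sigma^1_1$. On a fixed finite lattice, a presentation restricted to the atoms of a formula is a first-order structure in a finite signature. The elementary substructure argument of Lemma 12 applies to it and gives the same bound.

For (3), finite satisfiability in either class is recursively enumerable. By Propositions 19 and 20(3), deciding it would separate the systems with doubly periodic tilings from those without tilings. So it is undecidable, and its complement is not recursively enumerable. ∎

**Corollary 22.** *With at least two agents, no computable translation of $\mathcal L^C$ reduces validity over HMS models to validity over partitional Kripke lattice models.*

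*Proof.* Treat the $A_cp$ as atoms, and add the premise $C(A_cp\to\Box_cA_cp)$ for each agent $c$ and each atom $p$ of the formula. This reduces validity over partitional models to multi-agent S5 with common knowledge, which is decidable [10]. ∎

Examples such as that of [1] are atom-indexed over a finite vocabulary and have a single bottom state. For such models, undecidability does not even require the operator $C$.

**Corollary 23.** *With at least two agents, the following is undecidable: given a finite set $At$ and an $\mathcal L^\Box$-formula over it, is the formula satisfiable in an atom-indexed HMS model with $|S_\emptyset|=1$?*

*Proof.* Given a tile system, let $At=Y_0\cup Y_1\cup\{f_0,f_1\}$ and consider
$$\bigwedge_{p\in At}\neg A_bp\ \wedge\ \Box_b\gamma\ \wedge\ \Diamond_b(s\wedge f_0).$$
If this holds at $w$ in such a model, then $\alpha_b(w)=\emptyset$ and $R_b(w)=W$. So $\theta$ holds somewhere, and there is a tiling by Proposition 19.

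Conversely, given a tiling, use the presentation of Proposition 20 with $\xi_i=Y_i$ and $\beta(p)=\{p\}$. Add a world $z$ with $N_c(z)=\{z\}$ and $\alpha_c(z)=\emptyset$, alone in its $\equiv_\lambda$-class for $\lambda\ne\emptyset$. Make $\equiv_\emptyset$ universal. Equations between closures at level $\emptyset$ become trivial, and the others are unaffected, so this is again a presentation. At the old worlds all awareness levels contain $Y$, so accessibility and awareness are unchanged there. The formula holds at $z$. ∎

## 7 Concluding Remarks

HMS models and partitional Kripke lattice models share their logic of explicit knowledge, but they differ on the implicit knowledge extracted by the $L$-transform. An HMS model guarantees an accessible copy of the original world where a partition guarantees the world itself. On a finite chain of levels, these copies can be summarized by finitely many types. Two incomparable levels allow them to alternate indefinitely and build a grid.

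Three questions remain open here. First, the decision procedure of Theorem 17 is non-elementary, and the bound in Proposition 18 is a tower whose height grows with the chain. We have not determined the exact complexities. Second, Propositions 19 and 20 give $\Pi^1_1$-hardness on every complete lattice that is not a chain, but they do not settle infinite chains. Third, our lower bounds use implicit knowledge in an essential way and make no claim about the purely explicit language with common knowledge. It would be useful to know which intermediate fragments are decidable on every finite lattice.

## References

Numbered statements in [1, 2, 5] are cited from the arXiv versions.

1. Belardinelli, G., Rendsvig, R.K.: Awareness logic: A Kripke-based rendition of the Heifetz-Meier-Schipper model. arXiv:2012.12982 (2020)
2. Belardinelli, G., Rendsvig, R.K.: Awareness logic: Kripke lattices as a middle ground between syntactic and semantic models. arXiv:2106.12868 (2021)
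3. Belardinelli, G., Schipper, B.C.: Implicit knowledge in unawareness structures. arXiv:2311.03608 (2023, revised 2024)
4. Berger, R.: The undecidability of the domino problem. Memoirs of the AMS 66 (1966)
5. van Ditmarsch, H., French, T., Velázquez-Quesada, F.R., Wáng, Y.N.: Knowledge, awareness, and bisimulation. TARK 2013. arXiv:1310.6410
6. Fagin, R., Halpern, J.Y.: Belief, awareness, and limited reasoning. Artificial Intelligence 34, 39–76 (1988)
7. Gabbay, D.M., Shehtman, V.B.: Products of modal logics, part 1. Logic Journal of the IGPL 6, 73–146 (1998)
8. Geanakoplos, J.: Game theory without partitions, and applications to speculation and consensus. Cowles Foundation Discussion Paper 914 (1989)
9. Gurevich, Y., Koryakov, I.O.: Remarks on Berger's paper on the domino problem. Siberian Mathematical Journal 13, 319–321 (1972)
10. Halpern, J.Y., Moses, Y.: A guide to completeness and complexity for modal logics of knowledge and belief. Artificial Intelligence 54, 319–379 (1992)
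11. Halpern, J.Y., Rêgo, L.C.: Interactive unawareness revisited. Games and Economic Behavior 62, 232–262 (2008)
12. Harel, D.: Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. Journal of the ACM 33, 224–248 (1986)
13. Heifetz, A., Meier, M., Schipper, B.C.: Interactive unawareness. Journal of Economic Theory 130, 78–94 (2006)
14. Heifetz, A., Meier, M., Schipper, B.C.: A canonical model for interactive unawareness. Games and Economic Behavior 62, 304–324 (2008)
15. Kubono, Y., Tojo, S.: A representation of explicit knowledge and epistemic indistinguishability in a logic of awareness. arXiv:2512.22477 (2025)
16. Levesque, H.J.: A logic of implicit and explicit belief. AAAI 1984, 198–202
17. Maubert, B., Murano, A.: Reasoning about knowledge and strategies under hierarchical information. arXiv:1806.00028 (2018)
18. van der Meyden, R.: Common knowledge and update in finite environments. Information and Computation 140, 115–157 (1998)
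19. Visser, A.: Uniform interpolation and layered bisimulation. In: Gödel '96, Lecture Notes in Logic 6, 139–164 (1996)
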